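\documentclass[10pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ima}{\operatorname{Im}}
\newcommand{\Herm}{\operatorname{Herm}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\Gr}{\operatorname{Gr}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Exotic Lagrangians in Deep Linear Networks}
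\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that the balanced manifold of a complex deep linear network
contains infinitely many closed monotone Lagrangians, up to Hamiltonian
isotopy and dilation, exactly when the width is at least two. We also
construct matrix versions of tori of Chekanov and Vianna, and obtain
infinite families of monotone Lagrangians with arbitrarily large minimal
Maslov number in vector spaces, projective spaces and Grassmannians.
\end{abstract}

\maketitle

\section{Overview}

Kotwal and Menon \cite{KM} showed that the balanced manifold of a deep
linear network is foliated by matrix versions of the special Lagrangian
cone of Harvey and Lawson \cite{HL}. These leaves are noncompact. We ask
how many \emph{closed} Lagrangians the balanced manifold contains, and
whether the simplest one, the set of networks with unitary layers, is
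determined by its classical invariants.

\subsection{Main results}

Throughout, $N\geq2$ is the depth, $d\geq1$ is the width, and $M_d$,
$GL_d$, $U_d$ denote the complex, invertible and unitary $d\times d$
matrices. On the space $M_d^N$ of networks $\bW=(W_1,\ldots,W_N)$, set
\[
  \alpha=\frac12\Ima\sum_{j=1}^N\Tr(W_j^*\,dW_j),\qquad
  \omega=d\alpha,\qquad
  \phi(\bW)=W_N\cdots W_1 .
\]
The balanced manifold is
\[
  \cM=\{\bW\in GL_d^N\mid W_jW_j^*=W_{j+1}^*W_{j+1},\ 1\leq j<N\}.
\]

Closed Lagrangians are always connected and embedded. A closed Lagrangian
$L\subset M_d^N$ is \emph{monotone} if $[\alpha|_L]$ is a positive
multiple of its Maslov class $\mathfrak m:H_1(L;\Z)\to\Z$. The positive
generator of the image of $\mathfrak m$ is the \emph{minimal Maslov
number}. We call two closed Lagrangians in $M_d^N$ \emph{equivalent} if
one is Hamiltonian isotopic to a dilate of the other.

For $c\geq0$ with $c\neq1$, define
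\begin{equation}
  T_c:=\{\bW\in\cM\mid W_N\cdots W_1-cI\in U_d\}.
  \label{eq:Tc}
\end{equation}
In particular, $T_0=U_d^N$.

\begin{theorem}\label{thm:two}
Each $T_c$ is a monotone Lagrangian diffeomorphic to $U_d^N$, with
minimal Maslov number $2d$. Any two of them are Lagrangian isotopic.
The Lagrangians $T_c$ and $T_{c'}$ are equivalent if and only if $c$ and
$c'$ lie on the same side of $1$.
\end{theorem}

In width one there are no other examples. In every larger width there
are infinitely many.

\begin{theorem}\label{thm:balanced}
If $d=1$, every closed Lagrangian contained in $\cM$ is equivalent to
$T_0$ or $T_2$. If $d=ke$ with integers $k\geq2$ and $e\geq1$, then $\cM$
contains infinitely many pairwise inequivalent monotone Lagrangians that
are Lagrangian isotopic to one another, are diffeomorphic to
$U_e^{k^2}\times U_d^{N-1}$, and have minimal Maslov number $2e$.
\end{theorem}

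If we allow unbalanced networks, then $U_d^N$ itself has infinitely many
monotone embeddings, and they descend to compact quotients. In a compact
manifold, monotonicity and the minimal Maslov number refer to the area
and Maslov index of discs.

\begin{theorem}\label{thm:compact}
Let $N\geq3$ and $d\geq1$. With their standard symplectic forms, the
manifolds
\[
  M_d^N,\qquad \C P^{Nd^2-1},\qquad \Gr(d,Nd)
\]
each contain infinitely many monotone Lagrangians of minimal Maslov
number $2d$, no two of which are Hamiltonian isotopic. These are
diffeomorphic to $U_d^N$, $U_d^N/U_1$ and $U_d^{N-1}$, respectively.
Those in $M_d^N$ are pairwise inequivalent.
\end{theorem}

For example, $\Gr(2,6)$ contains infinitely many monotone copies of
$U_2\times U_2$, none of which bounds a disc of Maslov index two. We do
not claim that the Lagrangians in Theorem~\ref{thm:compact} are
Lagrangian isotopic, and we leave open whether $\cM$ contains a third
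copy of $U_d^N$ when $d\geq2$.

\subsection{Balancedness: the cone as a wall}

The leaves in \cite{KM} are $L_Q=\cM\cap\phi^{-1}(Q\Herm_d^+)$, where
$Q\in U_d$ and $\Herm_d^+$ is the positive-definite cone. They fix the
unitary polar factor of $X=\phi(\bW)$, whereas $T_0$ fixes the positive
factor.

The two sides of Theorem~\ref{thm:two} sit differently in this
foliation. For $c<1$, every ray from $0$ meets the circle $|x-c|=1$, so
$T_c$ meets every leaf. For $c>1$, we have $X+X^*>0$ on $T_c$, so $T_c$
misses $L_{-I}$. At $c=1$, the equation in \eqref{eq:Tc} becomes
$X+X^*=X^*X$. Its leading part at the origin cuts out a cone containing
the two leaves $L_{iI}$ and $L_{-iI}$. Thus matrix Harvey--Lawson cones
appear at the wall between the two classes.

We will use the action $W_j\mapsto g_jW_jg_{j-1}^{-1}$ of $U_d^{N-1}$,
where $g_0=g_N=I$. Its moment map has components
$\mu_j=W_jW_j^*-W_{j+1}^*W_{j+1}$.

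\subsection{Symplectic topology and matrix factorization}

The scalar cases of our theorems are known. We describe them here,
together with the other ideas that we use.

\begin{remark}[Exotic tori]
For $d=1$, $T_2$ is a torus of Chekanov \cite{Chekanov}, presented in the
manner of Eliashberg and Polterovich \cite{EP}. Auroux found infinitely
many monotone tori in $\C^3$ \cite{Auroux}. The proof of
Theorem~\ref{thm:balanced} uses his idea of making a discriminant wind
many times along one disc. Vianna found infinitely many monotone tori in
$\C P^2$ and separated them by edge lengths of a Newton polygon
\cite{Vianna}. They were lifted to $\C^3$ by Brendel \cite{Brendel} and
to higher projective spaces by Chanda, Hirschi and Wang \cite{CHW}.
Theorem~\ref{thm:compact} extends these infinitude results from $d=1$ to
every $d$.
\end{remark}

\begin{remark}[Higher Maslov number]
All of these tori have minimal Maslov number two. Oganesyan constructed
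finite families of distinct monotone embeddings of other manifolds
\cite{Og1,Og2,Og3}. There and in \cite{BP}, many of the examples are
separated by the Maslov class itself. Lagrangian products of unitary
groups in Grassmannians, analogous to toric fibers, appear in
\cite{Products}. To our knowledge, no infinite family of monotone
Lagrangians with the same classical invariants and minimal Maslov number
greater than two was known in a vector space, a projective space or a
Grassmannian.

For such Lagrangians the usual count of discs of index two is empty. We
count discs of minimal index with two boundary constraints, as in the
pearl complex of Biran and Cornea \cite{BC}. It is observed in \cite{KM}
that the diagonal part of the matrix cone is a product of scalar cones.
Our Lagrangians have a similar structure, which lets us compute the count
by localizing with respect to a circle action.
\end{remark}

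\begin{remark}[Noncommutative mutation]
Theorem~\ref{thm:compact} rests on an automorphism of the complement of
a hypersurface in $M_d^3$. When $d=1$ the hypersurface is the cone over
a nodal cubic, and such transformations were used by Orevkov
\cite{Orevkov}. Our matrix formulas are relatives of Kontsevich's
noncommutative cluster map \cite{BR} and of the transformations of
higher-rank local systems in \cite{STW}. Here they act on the ambient
space of the Lagrangians. The proof that they have no poles is modeled
on the invariance of upper bounds in \cite{BFZ}. Adapting a K\"ahler
potential to a given totally real submanifold is an idea of Duval and
Sibony \cite{DS}.
\end{remark}

\subsection{Organization of the paper}

Section~\ref{sec:potentials} constructs Lagrangians from factorizations
and potentials. In Section~\ref{sec:proofs}, we define the disc count,
reduce it to blocks of size one, and prove Theorems~\ref{thm:two}
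and~\ref{thm:balanced}. Section~\ref{sec:mutation} constructs the
automorphism and proves Theorem~\ref{thm:compact}.

\section{Factorizations and potentials}\label{sec:potentials}

We write $d^c\psi=\frac12\Ima\partial\psi$, so that $\alpha=d^c|\bW|^2$
for the Frobenius norm. Let $\Omega$ be the standard holomorphic volume
form. The Maslov class of a totally real submanifold of middle dimension
is the winding number of the squared phase of $\Omega$ along it. The form
$(\det A)^{-d}\Omega$ on $GL_d$ is bi-invariant. Hence the Maslov class
of $U_d\subset M_d$ is $2d$ times the winding number of the determinant.

We first extend the polar coordinates of \cite{KM} to certain nonzero
levels of $\mu$. Let $\lambda\geq0$ and $X\in M_d$, with $X$ invertible
if $\lambda=0$. There is a unique $P\in\Herm_d^+$ with $P^2\geq\lambda I$
and
\[
  P^{2N}-\lambda P^{2N-2}=X^*X .
\]
It depends analytically on $(\lambda,X)$, since $t^N-\lambda t^{N-1}$ has
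positive derivative at every positive $t\geq\lambda$. For
$V=(V_1,\ldots,V_{N-1})\in U_d^{N-1}$, put
\begin{align*}
  \Psi_\lambda(X,V)
  &:=\bigl(V_1P,\ V_2PV_1^*,\ \ldots,\ V_{N-1}PV_{N-2}^*,\
      XP^{1-N}V_{N-1}^*\bigr),\\
  \chi_\lambda(X)&:=N\Tr P^2-(N-1)\lambda\log\det P^2 .
\end{align*}
The product of the layers is $X$, and $W_j\cdots W_1=V_jP^j$ for $j<N$.
Thus $\Psi_\lambda$ is an embedding. The image of $\Psi_0$ is $\cM$
\cite[Proposition 2.1]{KM}, and $\chi_0(X)$ is the least squared norm of
a factorization of $X$ \cite{LM}.

\begin{proposition}\label{prop:lift}
We have
\begin{equation}
  \Psi_\lambda^*\alpha
  =d^c\chi_\lambda+\frac\lambda2\,d\arg\det V_{N-1},
  \qquad
  d^c\chi_\lambda=\frac12\Ima\Tr\bigl(P^{2-2N}X^*dX\bigr).
  \label{eq:lift}
\end{equation}
If $S$ is a totally real submanifold of dimension $d^2$ in the domain of
$\chi_\lambda$, then $\Psi_\lambda(S\times U_d^{N-1})$ is totally real,
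and its Maslov class is pulled back from $S$.
\end{proposition}

\begin{proof}
If $s=t^N-\lambda t^{N-1}$, then
$d(Nt-(N-1)\lambda\log t)=t^{1-N}ds$. This gives the second formula. Put
$\theta_j=V_j^*dV_j$ and $\theta_0=0$. Discarding traces of products of
two Hermitian matrices, we find
\begin{align*}
  \Ima\Tr(W_j^*dW_j)&=\Ima\Tr\bigl(P^2(\theta_j-\theta_{j-1})\bigr),
  \qquad j<N,\\
  \Ima\Tr(W_N^*dW_N)&=\Ima\Tr\bigl(P^{2-2N}X^*dX
     -(P^2-\lambda I)\theta_{N-1}\bigr).
\end{align*}
The sum telescopes to the first formula.

In the holomorphic coordinates $X$ and $B_j=W_j\cdots W_1$, $j<N$,
\[
  \Omega=\pm\,\Omega_X\wedge\bigwedge_{j<N}(\det B_j)^{-d}\,\Omega_{B_j}.
\]
For fixed $X$, the matrix $B_j$ ranges over the coset $U_dP^j$. By
bi-invariance, the corresponding factor has a constant phase there,
independent of $P$. This proves the last assertion.
\end{proof}

It is convenient to keep the complex structure fixed and vary the
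symplectic form. A \emph{potential} for a closed connected submanifold
$K\subset\C^m$ is a smooth strictly plurisubharmonic function $\psi$ on
$\C^m$ such that $K$ is Lagrangian for $dd^c\psi$. It is \emph{monotone}
if $[d^c\psi|_K]$ is a positive multiple of the Maslov class of $K$.

\begin{lemma}\label{lem:moser}
Given a potential $\psi$ for $K$, there is a compactly supported
diffeomorphism $F$ of $\C^m$ such that $F^*\omega$ is K\"ahler and equals
a positive multiple of $dd^c\psi$ on a ball containing $K$. It commutes
with every unitary transformation that preserves $\psi$. A smooth path of
pairs $(K,\psi)$ gives Lagrangian isotopic submanifolds $F(K)$.
\end{lemma}

\begin{proof}
Suppose $K\subset\{|x|<\rho\}$. Let $\eta$ be a radial cutoff equal to
$1$ on $\{|x|\leq2\rho\}$. Let $\tau$ be smooth and convex, zero on
$[0,\rho^2]$, strictly increasing afterwards, and eventually of slope
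one. For small $\varepsilon>0$, the function
$\psi'=\varepsilon\eta\psi+\tau(|x|^2)$ is a potential for $K$, and
$\psi'-|x|^2$ is constant outside a compact set. Apply Moser's method to
the segment from $\psi'$ to $|x|^2$. The vector field is dual to
$d^c(\psi'-|x|^2)$, so it is compactly supported, has the required
symmetry, and depends smoothly on $\psi'$.

Along a path, $\rho$ and $\varepsilon$ can be chosen uniformly. Two
choices of $\psi'$ for the same $K$ are joined by a segment of
potentials. This gives the last assertion.
\end{proof}

We call the Lagrangian $F(K)$ a \emph{realization} of $(K,\psi)$. It has
the same Maslov class as $K$, and the periods of $\alpha$ on it are a
fixed positive multiple of those of $d^c\psi$ on $K$.

\section{Proofs}\label{sec:proofs}

\subsection{Essential classes}

Let $L\subset\C^m$ be a closed monotone Lagrangian with torsion-free
$H_1(L;\Z)$ and minimal Maslov number $\nu\geq2$. Fix a class
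$\beta\in H_1(L;\Z)$ with $\mathfrak m(\beta)=\nu$. Its period
$a=\int_\beta\alpha$ is the least positive area of a disc with boundary
on $L$. Choose a point $x\in L$, a smooth map $\kappa:L\to S^{\nu-1}$,
and a point $v\neq\kappa(x)$ of the sphere.

Let $D$ be the closed unit disc, with coordinate $s+it$, and let $D_-$ be
its left half. Let $\mathcal H$ be the Hilbert manifold of $W^{2,2}$ maps
$u:(D,\partial D)\to(\C^m,L)$ with boundary class $\beta$ and $u(1)=x$.
For an $\omega$-tame almost complex structure $J$ that is standard
outside a compact set, define
\[
  \mathcal F_J(u)
  :=\Bigl(\partial_su+J(u)\partial_tu,\ \ \kappa(u(-1)),\ \
    \int_{D_-}u^*\omega\Bigr)
  \in W^{1,2}(D,\C^m)\times S^{\nu-1}\times\R .
\]
The Cauchy--Riemann operator has index $m+\nu$ \cite[Appendix C]{MS}.
Hence $\mathcal F_J$ is a smooth Fredholm map of index
$(m+\nu)-m-(\nu-1)-1=0$.

The set of solutions of $\mathcal F_J(u)=(0,v,a/2)$ is compact, even when
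$J$ varies along a path. Indeed, the maximum principle confines the discs
to a ball. Their area is minimal, so by Gromov compactness \cite{Fr} any
sequence has a subsequence that converges smoothly after
reparametrization. The two marked points stay apart because
$v\neq\kappa(x)$. The remaining reparametrizations form a copy of $\R$,
along which the area of $D_-$ increases strictly from $0$ to $a$. The
last equation keeps this parameter bounded.

Consequently $\mathcal F_J$ has a degree modulo two over $(0,v,a/2)$,
obtained by counting the solutions of a small transverse perturbation
\cite{Smale}, and this degree does not depend on $J$. We call $\beta$
\emph{essential} if the degree is one for some choice of $(x,\kappa,v)$.
An essential class is represented by a holomorphic disc of area $a$, so
by compactness there are finitely many. Define
\[
  \len(L):=\max\{n\geq1\mid \beta-\beta'\in nH_1(L;\Z)
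  \text{ for some essential }\beta\neq\beta'\},
\]
with $\len(L)=0$ if there are fewer than two essential classes.

A Hamiltonian isotopy of $L$ can be cut off outside a compact set. It
then transports all of the data above, as does a dilation. Thus
$\len(L)$ is \emph{finite and invariant under equivalence}. For a
realization $L=F(K)$, we may take $J=F_*i$, and so count ordinary
holomorphic discs on $K$ with the area form $F^*\omega$.

\subsection{Reduction to blocks of size one}

Fix positive integers $k_1,\ldots,k_b$, and let $r=\sum k_j^2$. Cutting
matrices into $e\times e$ blocks gives an inclusion
\[
  G_e:=U_{k_1e}\times\cdots\times U_{k_be}\subset M_e^r .
\]
The group $U_e$ acts by conjugating all blocks, and direct sums are taken
block by block. The determinants identify $H_1(G_e;\Z)$ with $\Z^b$.

A \emph{matrix family} is a sequence of $U_e$-equivariant embeddings
$\iota_e:G_e\to M_e^r$, $e\geq1$, with images $K^{(e)}$, such that:
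\begin{enumerate}
\item $\iota_{e+e'}(A\oplus A')=\iota_e(A)\oplus\iota_{e'}(A')$;
\item $K^{(e)}$ has Maslov class $2e\ell$, for a fixed surjection
  $\ell:\Z^b\to\Z$;
\item $K^{(e)}$ is equipped with a $U_e$-invariant monotone potential.
\end{enumerate}

A class in the first homology of a totally real submanifold is
\emph{basic} if, for each point $x$, the following holds. Up to
automorphisms of $D$ fixing $1$, there is exactly one holomorphic disc in
this class with $u(1)=x$, and its linearized Cauchy--Riemann operator is
surjective on sections vanishing at $1$.

\begin{proposition}\label{prop:localization}
In a matrix family, let $\beta\in\Z^b$ be basic for $K^{(1)}$. Suppose
that $\ell(\beta)=1$, and that $\beta_j$ is odd for some $j$ with
$k_j=1$. Then $\beta$ is essential for the realization of every
$K^{(e)}$.
\end{proposition}

\begin{proof}
Let $u_0$ be the disc of class $\beta$ with $u_0(1)=\iota_1(I)$. The
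$j$th component of $\iota_1^{-1}u_0|_{\partial D}$ is a map of circles of
odd degree. Choose a regular value $\zeta\neq1$. On $K^{(e)}$, take
$x=\iota_e(I)$, let $\kappa$ be the first column of the $j$th component
of $\iota_e^{-1}$, and let $v=(\zeta,0,\ldots,0)\in S^{2e-1}$. Write
$\mathcal F$ for the resulting map with the standard complex structure.

Conjugation by $\diag(1,z,\ldots,z)$, $|z|=1$, defines a circle action
for which $\mathcal F$ is equivariant. Its weights on $M_e^r$ are $0$ and
$\pm1$, so it is free on $\mathcal H$ away from the fixed points.

We first find the fixed solutions. The fixed locus in $K^{(e)}$ is
$K^{(1)}\times K^{(e-1)}$, where $K^{(0)}$ is a point. A fixed solution
is therefore a pair $(u',u'')$ of holomorphic discs whose classes satisfy
$\beta'+\beta''=\beta$. By monotonicity, $\ell(\beta')$ and
$\ell(\beta'')$ are nonnegative, and each vanishes only if the disc is
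constant. Their sum is one, and $u'$ is nonconstant because $\zeta\neq1$.
Hence $u''$ is constant and $u'$ is a reparametrization of $u_0$. There
is exactly one such solution for each preimage of $\zeta$, so their
number is odd.

At each of them, the derivative of $\mathcal F$ is an isomorphism between
the fixed subspaces. On the factor $u''$, it is the Cauchy--Riemann
operator of a constant disc with one boundary value fixed, which is
invertible. On the factor $u'$, the Cauchy--Riemann operator is
surjective of index two, so its kernel consists of infinitesimal
reparametrizations. The second component of $\mathcal F$ detects the
motion of $-1$, because $\zeta$ is a regular value. The third detects the
reparametrization fixing $\pm1$.

It remains to show that these solutions compute the degree. Work in an
invariant neighborhood of the solution set on whose closure $\mathcal F$
is proper, and use an equivariant chart of the sphere at $v$. At a fixed
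solution, the derivative has index zero on the complement of the fixed
subspace. Its kernel and cokernel are then isomorphic representations,
since both are sums of the standard representation of the circle. A small
equivariant perturbation of finite rank, vanishing on the fixed locus,
therefore makes all fixed solutions nondegenerate.

The other solutions now form a compact set on which the circle acts
freely. Using slices, we find finitely many equivariant perturbations,
supported in the free locus, that span the cokernels along this set. By
Sard's theorem, a small linear combination of them gives a transverse
equivariant map. A transverse solution of index zero is isolated, so it
cannot lie on a free orbit. Only the fixed solutions remain, and the
degree is one.
\end{proof}

The next lemma supplies the basic classes.

\begin{lemma}\label{lem:chart}
Suppose $k_1=1$. Let
$p=(p_1,\ldots,p_b):\C^r\to\C\times M_{k_2}\times\cdots\times M_{k_b}$ be
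a polynomial map that restricts to a biholomorphism
\[
  \{\det p_2\cdots\det p_b\neq0\}\longrightarrow
  \C\times GL_{k_2}\times\cdots\times GL_{k_b}.
\]
If $K$ lies in this domain and $p(K)$ is sufficiently $C^\infty$-close to
$G_1$, then the class on which $(p_1,\det p_2,\ldots,\det p_b)$ has
winding numbers $(1,0,\ldots,0)$ is basic. The required closeness does
not depend on $p$.
\end{lemma}

\begin{proof}
By the argument principle, holomorphic discs in this class on $K$ and on
$p(K)$ remain in the two displayed open sets. Hence $p$ identifies them,
together with their linearizations. On $G_1$, such a disc is an
automorphism of $D$ in the first factor. Its other components have zero
area and are constant. So the class is basic for $G_1$.

Pull $p(K)$ back to $G_1$ by a compactly supported diffeomorphism close
to the identity. This replaces $i$ by a nearby tame structure. The class
has area $\pi$, the least positive period on $G_1$, so there is no
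bubbling. Gromov compactness and the implicit function theorem show that
the class remains basic.
\end{proof}

\subsection{Closed Lagrangians in the balanced manifold}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
For $c,\lambda\geq0$ with $(c,\lambda)\neq(1,0)$, set
\[
  T_{c,\lambda}:=\Psi_\lambda\bigl((cI+U_d)\times U_d^{N-1}\bigr).
\]
If $X=cI+U$ with $U$ unitary, then $P^{2-2N}X^*=f(U)$ for an analytic
function $f$ on the circle. Each form $\Tr(U^j\,dU)$, $j\in\Z$, is
closed, and hence so is $\Tr(f(U)\,dU)$. By \eqref{eq:lift},
$T_{c,\lambda}$ is Lagrangian. The set of parameters is connected and
$T_{c,0}=T_c$, so the $T_c$ are Lagrangian isotopic.

By Proposition~\ref{prop:lift}, the Maslov class of $T_c$ is $2d$ times
the winding number of $\det U$, and $\alpha$ has no periods in the
variables $V_j$. Its period on the loop $U=\diag(z,1,\ldots,1)$, $|z|=1$,
is
\[
  \frac12\oint_{|x-c|=1}|x|^{2/N}\,d\arg x
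  =\frac1N\int_{|x-c|<1}|x|^{2/N-2}\,dA>0 .
\]
Thus $T_c$ is monotone. As $c$ varies on one side of $1$, we may dilate
$T_c$ to keep this period constant. A Lagrangian isotopy with constant
periods is Hamiltonian, so these $T_c$ are equivalent.

The inclusions $U_e^N\subset M_e^N$ form a matrix family. By
Lemma~\ref{lem:chart} and Proposition~\ref{prop:localization}, all $N$
standard generators of $H_1(T_0;\Z)$ are essential. Hence
$\len(T_0)\geq1$.

Now let $c>1$, and let $u$ be a holomorphic disc with boundary on $T_c$.
By the maximum principle, $\phi(u)-cI$ has operator norm at most one.
Hence $\phi(u)$ is invertible on $D$, and so is every layer. It follows
that each $\det V_j$ has winding number zero. Only one class of Maslov
index $2d$ has this property, so $\len(T_c)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:balanced}]
A closed Lagrangian in $\cM$ is invariant under $U_d^{N-1}$, since $\mu$
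is constant on it. When $d=1$, it is therefore the lift of an embedded
circle in $\C^*$. Such a circle is isotopic in $\C^*$ to $|x|=1$ or to
$|x-2|=1$. We lift the isotopy and dilate to keep its one nonzero period
constant. This proves the first assertion.

Let $d=ke$ with $k\geq2$, and write $Z\in M_d$ in $e\times e$ blocks
$Z_{ij}$. For $n\geq1$ and $\rho\geq0$, define
\[
  \Theta_\rho(Z):=Z+\rho\diag(Z_{12}^{\,n},I,\ldots,I).
\]
This is a polynomial automorphism of $M_d$ with Jacobian one and inverse
$\Theta_{-\rho}$. Let $S\cong U_e^{k^2}$ be the set of matrices whose
blocks are all unitary. Their operator norm is at most $k$, so
$\Theta_R(S)\subset GL_d$ for $R>k$. Let $(\rho,\lambda)$ move along the
two segments from $(R,0)$ to $(R,1)$ to $(0,1)$, and set
\[
  K_{\rho,\lambda}:=\Psi_\lambda\bigl(\Theta_\rho(S)\times U_d^{N-1}\bigr).
\]

We first construct potentials. Choose a $U_e$-invariant cutoff $\eta(Z)$,
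equal to one near $S$ and supported where the operator norm is less than
$R$. With $X=\phi(\bW)$ and $Z=\Theta_\rho^{-1}(X)$, put
\[
  \psi:=|Z|^2-\varepsilon\,\eta(Z)\chi_\lambda(X)+\varepsilon|\bW|^2 .
\]
For small $\varepsilon>0$, uniformly along the path, the first two terms
form a plurisubharmonic function of $Z$. Hence $\psi$ is strictly
plurisubharmonic. By \eqref{eq:lift},
\begin{equation}
  d^c\psi|_{K_{\rho,\lambda}}
  =\frac12\sum_{i,j}d\arg\det Z_{ij}
   +\frac{\varepsilon\lambda}2\,d\arg\det V_{N-1}.
  \label{eq:periods}
\end{equation}
This form is closed, so $\psi$ is a potential. By
Proposition~\ref{prop:lift}, the Maslov class is $2e\ell$, where $\ell$
is the sum of the winding numbers of the $\det Z_{ij}$. Thus the
realization $L_n$ of $K_{R,0}$ is monotone, with minimal Maslov number
$2e$. The endpoint $K_{0,1}$ does not depend on $n$ or $R$. By
Lemma~\ref{lem:moser}, the $L_n$ are Lagrangian isotopic.

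We next show that $L_n\subset\cM$. The potential is
$U_d^{N-1}$-invariant, so this group preserves $L_n$ and acts freely on
it. The moment map is constant on an invariant Lagrangian, and by
equivariance each $\mu_j$ is a scalar matrix there. An orbit of the $j$th
central circle has period $\pi\Tr\mu_j$, which vanishes by
\eqref{eq:periods}. Hence $\mu=0$ on $L_n$. At a zero of $\mu$ all layers
have the same rank. If they were singular, the reflection $g_1$ equal to
$-1$ on $\ker W_1^*=\ker W_2$ would fix $\bW$. Since the action is free,
$L_n\subset\cM$.

It remains to estimate $\len(L_n)$. As $e$ varies, the maps
$(Z,V)\mapsto\Psi_0(\Theta_R(Z),V)$ form a matrix family. Take $e=1$ and
fix $l\in\{1,N\}$. Let $p$ consist of $Z_{12}$, followed by the other
entries of $Z$ and the matrices $R^{-1/N}W_j$ with $j\neq l$. The layer
$W_l$ can be recovered from $X$ when the other layers are invertible.
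Hence $p$ restricts to a biholomorphism as in Lemma~\ref{lem:chart}.

As $R\to\infty$, the matrix $X/R$ converges to the unitary matrix
$V_N:=\diag(Z_{12}^n,1,\ldots,1)$. Therefore
$R^{-1/N}W_j\to V_jV_{j-1}^*$, with $V_0=I$, smoothly in $(Z,V)$. The
parametrization of $p(K_{R,0})$ thus converges to a diffeomorphism onto
$G_1$. For $R$ large, Lemma~\ref{lem:chart} gives a basic class
$\beta^{(l)}$. On this class $Z_{12}$ winds once, the other entries of
$Z$ do not wind, and neither does $\det W_j$ for $j\neq l$. Consequently
$\det W_l$ winds $n$ times.

By Proposition~\ref{prop:localization}, $\beta^{(1)}$ and $\beta^{(N)}$
are essential for every $e$. Each $\det V_j$ with $j<N$ winds $n$ times
on the first and zero times on the second. Hence $\len(L_n)\geq n$. Since
$\len$ is finite, the $L_n$ lie in infinitely many equivalence classes.
\end{proof}

\section{Mutations and compact quotients}\label{sec:mutation}

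We now move the unitary networks by a holomorphic automorphism. On
$M_d^3$, consider the rational functions
\begin{equation}
  y=W_2W_1^{-1},\quad
  g=(yW_3W_1^{-1}-y^3-I)^{-1},\quad
  w=W_1,\quad
  \Delta=\frac{(\det w)^3}{\det g}.
  \label{eq:initial}
\end{equation}
Interchanging $W_1$ and $W_2$ replaces $(y,g,w)$ by $(y^{-1},ygy^2,yw)$
and fixes $\Delta$. Hence $\Delta$ is regular wherever $W_1$ or $W_2$ is
invertible. It is therefore a polynomial, homogeneous of degree $3d$.

The polynomial $\Delta$ is irreducible. Indeed, where $W_1$ and $W_2$ are
both invertible, $(y,g^{-1},w)$ are coordinates and $\Delta$ is a unit
times $\det g^{-1}$. Moreover, $\Delta$ is divisible by neither
$\det W_1$ nor $\det W_2$, since it is nonzero at $(I,0,0)$ and
$(0,I,0)$. Set
\[
  Y:=\{\bW\in M_d^3\mid\Delta(\bW)\neq0\}.
\]

When $d=1$, we have $\Delta=W_1W_2W_3-W_1^3-W_2^3$. In this case, put
$x_1=W_1$, $x_2=W_2$, $f_1=f_2=1$, and
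\begin{equation}
  x_{j-1}x_{j+1}=x_j^3+\Delta^{f_j},\qquad f_{j-1}+f_{j+1}=3f_j .
  \label{eq:recursion}
\end{equation}
The rational function $x_j$ is homogeneous of degree $f_j$, and the
degrees $1,1,2,5,13,34,\ldots$ tend to infinity.

\begin{proposition}\label{prop:sigma}
For each $d$ there is an algebraic automorphism $\sigma$ of $Y$ with the
following properties.
\begin{enumerate}
\item It commutes with direct sums, and with the maps
  $W_j\mapsto AW_jB$ for $A,B\in GL_d$.
\item It multiplies $\Delta$ and $\Omega$ by nonzero constants.
\item If $d=1$, then $\Delta\circ\sigma=\Delta$ and
  $x_j\circ\sigma=x_{j+4}\,\Delta^{(f_j-f_{j+4})/3}$.
\end{enumerate}
\end{proposition}

The construction repeatedly exchanges the layers of a network of depth
two. Call a triple $(y,g,w)$ of matrices of rational functions a
\emph{frame} if its entries generate the function field of $M_d^3$. Let
$\cR(y,g,w)$ be the algebra generated by the entries of
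\[
  y,\qquad y':=y^{-1}(I+g),\qquad g^{-1},\qquad w,\qquad w^{-1}.
\]
This is the polynomial ring in the entries of $y,y',w$, with
$\det(yy'-I)$ and $\det w$ inverted. It is a unique factorization domain
in which $\det y$ is prime. It does not change when $g$ is replaced by
$g^{-1}$, because $y^{-1}(I+g^{-1})=y'g^{-1}$.

Write $h_a=y^agy^{3-a}$, and define
\begin{align*}
  \cA_a^\pm(y,g,w)&:=\cR(y,g,w)\cap\cR(y^{-1},h_a,y^{\pm1}w),\\
  \cB_a^\pm(y,g,w)&:=\cR(y,g,w)\cap\cR(y,h_a,y^{\pm1}w).
\end{align*}
Exchanging the two rings in each intersection gives
\begin{align}
  \cA_a^\pm(y,g,w)&=\cA_a^\pm(y^{-1},h_a,y^{\pm1}w),
  \label{eq:swapA}\\
  \cB_a^\pm(y,g,w)&=\cB_{3-a}^\mp(y,h_a^{-1},y^{\pm1}w).
  \label{eq:swapB}
\end{align}

\begin{lemma}\label{lem:mutation}
Let $a\in\{0,1\}$ and fix a sign. The equations
\[
  \tilde y=y(I+h_a),\qquad
  \tilde y^a\tilde g\tilde y^{3-a}=h_a,\qquad
  \tilde y^{\pm1}\tilde w=y^{\pm1}w
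\]
define a bijection on frames, and
\begin{equation}
  \cA_a^\pm(y,g,w)=\cB_{a+1}^\pm(\tilde y,\tilde g,\tilde w).
  \label{eq:mutation}
\end{equation}
\end{lemma}

\begin{proof}
The substitution fixes $h_a$, so its inverse is given by
$y=\tilde y(I+h_a)^{-1}$. The second rings on the two sides of
\eqref{eq:mutation} are
\[
  \cR(y^{-1},h_a,y^{\pm1}w)\quad\text{and}\quad
  \cR(\tilde y,\tilde yh_a\tilde y^{-1},y^{\pm1}w).
\]
Their pairs of layers are $(y^{-1},\tilde y)$ and $(\tilde y,y^{-1})$,
and the same determinants are inverted. Hence they are the same ring,
which we call $\mathcal S$.

Write $\cR=\cR(y,g,w)$ and
$\widetilde\cR=\cR(\tilde y,\tilde g,\tilde w)$. Both contain
$\delta=\det(I+h_a)$. We claim that
$\cR[\delta^{-1}]=\widetilde\cR[\delta^{-1}]$. Put $q_j=I+h_j$ for
$0\leq j\leq3$. These matrices have entries in $\cR$ and determinant
$\delta$, and $yq_j=q_{j+1}y$. Thus $\tilde y=yq_a=q_{a+1}y$, and
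\[
  \tilde g=q_1^{-a}\,g\,(q_{a+1}\cdots q_3)^{-1},\qquad
  \tilde w\in\{q_a^{-1}w,\ q_{a+1}w\}.
\]
The invertible matrices over $\cR[\delta^{-1}]$ of the form $I+yC$, with
$C$ a matrix over this ring, form a group. It contains $q_1,q_2,q_3$ and
$-g=I-yy'$. Therefore it contains $-\tilde g$, and
\[
  \tilde y^{-1}(I+\tilde g)=q_a^{-1}y^{-1}(I+\tilde g)
\]
has entries in $\cR[\delta^{-1}]$. So do the other generators of
$\widetilde\cR$. The reverse inclusion follows in the same way, using
$(I+\tilde y^j\tilde g\tilde y^{3-j})^{-1}$ in place of $q_j$. This
proves the claim.

The prime $\det y$ does not divide $\delta$, since $\delta=1$ at $y=0$.
Hence $\cR[(\det y)^{-1}]\cap\cR[\delta^{-1}]=\cR$. Since
$\mathcal S\subset\cR[(\det y)^{-1}]$, we obtain
$\mathcal S\cap\cR=\mathcal S\cap\cR[\delta^{-1}]$. The same argument
applies to $\widetilde\cR$ and $\det\tilde y$. The claim now gives
\eqref{eq:mutation}.
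\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sigma}]
For the frame \eqref{eq:initial}, the two rings defining $\cA_1^+$ are
the coordinate rings of $Y\cap\{\det W_1\neq0\}$ and
$Y\cap\{\det W_2\neq0\}$. These sets cover $Y$ up to codimension two.
Hence $\cA_1^+(y,g,w)$ is the coordinate ring of $Y$.

Apply the following eight changes of frame. The last column records the
frame when $d=1$, on the surface $\Delta=1$, where
$x_{j-1}x_{j+1}=1+x_j^3$.
\[
\begin{array}{l|c|l}
  \text{identity used}&\text{algebra}&(y,\ g,\ w)\\ \hline
  &\cA_1^+&(x_2/x_1,\ x_1^3,\ x_1)\\
  \eqref{eq:mutation}&\cB_2^+&(x_2x_3,\ x_3^{-3},\ x_3^{-1})\\
  \eqref{eq:swapB}&\cB_1^-&(x_2x_3,\ x_2^{-3},\ x_2)\\
  \eqref{eq:mutation}\text{ reversed}&\cA_0^-&(x_3/x_4,\ x_4^3,\ x_4^{-1})\\
  \eqref{eq:swapA}&\cA_0^-&(x_4/x_3,\ x_3^3,\ x_3^{-1})\\
  \eqref{eq:mutation}&\cB_1^-&(x_4x_5,\ x_5^{-3},\ x_5)\\
  \eqref{eq:swapB}&\cB_2^+&(x_4x_5,\ x_4^{-3},\ x_4^{-1})\\
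  \eqref{eq:mutation}\text{ reversed}&\cA_1^+&(x_5/x_6,\ x_6^3,\ x_6)\\
  \eqref{eq:swapA}&\cA_1^+&(x_6/x_5,\ x_5^3,\ x_5)
\end{array}
\]
For every $d$, the first and last frames have the same algebra $\cA_1^+$.
The field automorphism taking the first to the last therefore maps the
coordinate ring of $Y$ onto itself. This defines $\sigma$.

Every substitution commutes with direct sums and with
$(y,g,w)\mapsto(AyA^{-1},AgA^{-1},AwB)$. The substitutions are defined at
a generic direct sum, since they are generically defined in each size.
This gives (1) on a dense set, and hence everywhere. Since $\Delta$ is
irreducible, every unit on $Y$ is a constant times a power of $\Delta$.
By (1), $\Delta\circ\sigma$ and the Jacobian of $\sigma$ are homogeneous
units of degrees $3d$ and $0$, which proves (2). The table proves (3) on
$\Delta=1$, and homogeneity extends it to $Y$.
\end{proof}

The scalar functions $x_j$ provide the maps needed in
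Lemma~\ref{lem:chart}.

\begin{lemma}\label{lem:scalar}
Let $d=1$, $n\geq0$ and $j\in\{4n+1,4n+2\}$. Then
$\Phi_j:=(\Delta,x_j,x_{j+1})$ is a polynomial map. It restricts to a
biholomorphism from $\{x_jx_{j+1}\neq0\}$ onto $\C\times(\C^*)^2$.
\end{lemma}

\begin{proof}
For $n=0$, this follows from the formula for $\Delta$ and the identities
$x_3=x_2W_3-x_1^2$ and $x_1x_3=x_2^3+\Delta$. In general, $\Phi_j$ is
obtained from $\Phi_{j-4n}\circ\sigma^n$ by multiplying the last two
components by integer powers of the first. Thus $\Phi_j$ is regular on
$Y$, and its birational inverse is regular on $(\C^*)^3$.

By \eqref{eq:recursion}, the successive transition maps are
\[
  \Phi_{l+1}\circ\Phi_l^{-1}(t,\xi,\xi')
  =\bigl(t,\ \xi',\ ((\xi')^3+t^{f_{l+1}})/\xi\bigr).
\]
Each maps $\{0\}\times(\C^*)^2$ bijectively to itself and is a local
biholomorphism along it. Starting from $\Phi_1$, we conclude that
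$\Phi_j$ has no pole along $\Delta=0$ and that its inverse has no pole
along $t=0$. The two maps are therefore regular on $\C^3$ and on
$\C\times(\C^*)^2$, respectively, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compact}]
Suppose first that $N=3$, and let $R>2$. On
$K_0=U_d\times U_d\times RU_d$, the term $yW_3W_1^{-1}$ in
\eqref{eq:initial} is $R$ times a unitary matrix, while $y^3+I$ has norm
at most two. Hence $K_0\subset Y$, and the winding number $\ell$ of
$\Delta$ on $K_0$ equals that of $\det(W_1W_2W_3)$. Let $K_n$ be the
image of
\begin{equation}
  U_d^3\longrightarrow Y,\qquad
  (A_1,A_2,A_3)\longmapsto\sigma^{-n}(A_1,A_2,RA_3).
  \label{eq:Kn}
\end{equation}
By Proposition~\ref{prop:sigma}(2), $K_n$ has Maslov class $2d\ell$, and
$\ell$ is again the winding number of $\Delta$.

We construct a monotone potential. On $Y$, the function
\[
  \varphi:=\log\bigl(1+|W_1|^2+|W_2|^2+R^{-2}|W_3|^2\bigr)\circ\sigma^n
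  +C\log|\Delta|^2
\]
is strictly plurisubharmonic. For $C>0$, each of its terms contributes to
$d^c\varphi|_{K_n}$ a closed form whose class is a positive multiple of
$\ell$. The entries of $\sigma^n$ have poles of finite order along
$\Delta=0$. Thus, for $C$ large, $\varphi$ tends to $-\infty$ at every
point of this hypersurface.

Fix $t_0<\min_{K_n}\varphi$. Let $\tau$ be a smooth convex function,
constant near $-\infty$, with $\tau(t)=t$ for $t\geq t_0$. Then
$\tau(\varphi)$ is smooth and plurisubharmonic on all of $M_d^3$, and
strictly so on $\{\varphi>t_0\}$. Let $\eta$ be a cutoff with compact
support in this open set, equal to one near $K_n$, and invariant under
left and right multiplication by $U_d$. For small $\varepsilon>0$,
\[
  \psi:=\tau(\varphi)+\varepsilon(1-\eta)|\bW|^2
\]
is a monotone potential for $K_n$ with the same invariance. In
particular, the maps \eqref{eq:Kn} form a matrix family as $d$ varies.
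Let $L_n$ be the realization of $(K_n,\psi)$.

To estimate $\len(L_n)$, take $d=1$ and let $R\to\infty$. On $K_0$,
\[
  \Delta/R\to A_1A_2A_3,\qquad x_1=A_1,\qquad x_2=A_2,\qquad
  x_3/R\to A_2A_3
\]
smoothly. Use Proposition~\ref{prop:sigma}(3), and rescale the components
of $\Phi_j$ by powers of $R$. For $j=4n+1$ and $j=4n+2$, the
parametrization of $\Phi_j(K_n)$ then converges smoothly to an
automorphism of the standard torus. For $R$ large, depending on $n$,
Lemmas~\ref{lem:chart} and~\ref{lem:scalar} give basic classes $\beta$
and $\beta'$, on which $\Phi_{4n+1}$ and $\Phi_{4n+2}$, respectively,
have winding numbers $(1,0,0)$.

On $K_0$, the function $x_1x_3/\Delta$ is close to one. Its pullback
$x_{4n+1}x_{4n+3}/\Delta^{f_{4n+2}}$ is therefore close to one on $K_n$.
Hence $x_{4n+1}$ winds $f_{4n+2}$ times on $\beta'$. In the coordinates
on $H_1(K_n;\Z)$ given by $\Phi_{4n+1}$,
\[
  \beta=(1,0,0),\qquad\beta'=(1,f_{4n+2},0).
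\]
In the coordinates given by \eqref{eq:Kn}, the entries of each class sum
to $\ell=1$, so one of them is odd. Proposition~\ref{prop:localization}
now gives, for every $d$,
\[
  \len(L_n)\geq f_{4n+2}.
\]
For $N>3$, replace $K_n$ by $K_n\times U_d^{N-3}$. Add to $\psi$ the
multiple of $\sum_{j>3}|W_j|^2$ that keeps it monotone, and append
$W_4,\ldots,W_N$ to $\Phi_j$. The same estimate follows. Since
$f_{4n+2}\to\infty$, a subsequence of the $L_n$ is pairwise inequivalent.

Finally, we pass to the quotients. The diffeomorphism $U_d^N\to L_n$
commutes with simultaneous right multiplication by $U_d$. The moment map
$\sum_jW_j^*W_j$ of this action is therefore a constant positive scalar
matrix on $L_n$. After a dilation,
\[
  L_n\subset\Bigl\{\sum_jW_j^*W_j=I\Bigr\}\subset\{|\bW|^2=d\}.
\]
These level sets are a Stiefel manifold and a sphere. Their symplectic
quotients by $G=U_d$ and $G=U_1$ are $\Gr(d,Nd)$ and $\C P^{Nd^2-1}$. The
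Lagrangians $L_n/G$ are diffeomorphic to $U_d^{N-1}$ and $U_d^N/U_1$.

Every disc with boundary on $L_n/G$ lifts to the level set, with the same
area. Its Maslov index is also unchanged, because the tangent bundles of
the two pairs differ by the constant pair
$(\mathfrak g\otimes\C,\mathfrak g)$. Both level sets are simply
connected, so every loop in $L_n$ bounds such a lift. Hence $L_n/G$ is
monotone, with minimal Maslov number $2d$.

A time-dependent Hamiltonian on the quotient pulls back to the level set
and extends to a $G$-invariant Hamiltonian on $M_d^N$ with compact
support. Its flow preserves the level set and covers the original flow.
A Hamiltonian isotopy from $L_n/G$ to $L_{n'}/G$ would therefore give one
from $L_n$ to $L_{n'}$. Thus the quotients of our subsequence are
pairwise not Hamiltonian isotopic.
\end{proof}

\end{document}
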